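# A Transpose-Free Elimination Method for Variational Inequality Problems: Evaluation Bounds from the Metric Entropy of the Candidate Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the number of matrix-vector products needed to solve a linear variational inequality whose solution lies in a known family. Given $M$ candidates, one of which is an $\eta$-approximate Minty solution, a randomized method finds a point that cuts off this candidate up to $\eta$ with $O(\log (M\Lambda/\eta))$ products, where $\Lambda$ bounds the data. The matrix need not be symmetric or monotone, and its transpose is not used. Under quadratic growth with condition number $L/\mu$, an $s$-sparse solution in $\mathbf R^n$ is found to relative accuracy $\varepsilon$ with $O(s\log(nL/(\mu\varepsilon)))$ products. This is optimal up to the logarithm. We extend the bound, with an extra factor $\kappa^5$ and one more logarithm, to nonlinear maps whose Jacobians have condition number $\kappa$ in a common unknown metric; directional derivatives are then used. A power of $\kappa$ is unavoidable. Only evaluations are counted: the arithmetic is at least proportional to $M$, hence exponential in $s$.

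**Key words** linear variational inequality problem, matrix-vector complexity, sparse solution, Minty condition

## 0 Introduction

Let $S\subset\mathbf R^n$ be closed and convex. The variational inequality problem asks for $x^*\in S$ with
$$(x-x^*)^TF(x^*)\ge 0\qquad\forall x\in S. \tag{1}$$
It is linear if $F(x)=Hx+c$. Frequently $S=\{x\in K\mid Ax=b\}$ for a simple convex set $K$.

He and Zhou [2], Han and Lo [3] and Pu [1] replaced the subproblems of the alternating direction method by projections onto $K$ and matrix-vector products. The method of [1] converges for nonsymmetric positive semidefinite $H$ and never multiplies by $H^T$. That paper ends by asking for a nonlinear extension. Its test problem has a triangular matrix, and the solution is a vertex of the simplex. This suggests two questions. How many products with $H$ are needed when the solution has such a short description? And how much of the answer depends on linearity?

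For an $L$-Lipschitz, $\mu$-strongly monotone map, the extragradient method needs $O((L/\mu)\log(1/\varepsilon))$ evaluations [4, 5]. Without structure in the solution, $\Omega(\sqrt{L/\mu}\,\log(1/\varepsilon))$ products are necessary in high dimension, even for symmetric linear systems [6]. Bounded matrix games can be solved with $\tilde O(\varepsilon^{-2/3})$ products [7].

Sparsity has been exploited in special cases. The rates in [8] concern minimization and are polynomial in a restricted condition number. The iterative Hessian sketch [9] concerns least squares and needs access to a factor of $H$. For zero-sum games, [10] finds equilibria with small support by random elimination of supports. We know of no earlier bound for general nonsymmetric problems that is logarithmic in both the dimension and the condition number.

In this paper we prove the following.

* For linear problems with an approximate Minty solution among $M$ candidates, the number of products with $H$ is logarithmic in $M$ and in the relative accuracy (Theorem 2).
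* Under quadratic growth, the cost of approximating the solution is bounded by the metric entropy of any known set containing it, plus a logarithm (Theorem 3). For $s$-sparse solutions the cost is $O(s\log(nL/(\mu\varepsilon)))$.
* A similar bound, with one more logarithm, holds for nonlinear maps with Jacobians of condition number $\kappa$ in a common unknown metric. The price is a factor $\kappa^5$ and the use of directional derivatives (Theorem 4).
* The factor $s$ is necessary (Theorem 5), and so is a power of $\kappa$ (Theorem 6). In particular, finding a vertex solution of a strongly monotone problem on the simplex with condition number $n^{O(1)}$ takes $O(\log n)$ evaluations for linear maps and can take $\Omega(n)$ for nonlinear maps.

As in [11], we count evaluations and allow unlimited exact arithmetic between them. All our methods are randomized.

Several tools are borrowed. We use Indyk's Cauchy sketch [12] and the weight halving of Littlestone and Warmuth [13]. Discarding heavy rows resembles filtering in robust statistics [14], and a potential that falls whenever progress fails also appears in [7]. The lower bounds adapt the Wishart argument of [15] and the smoothed max-functions of [11, 16]. The main new ingredients are inequality (6) and the potential (7).

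## 1 The New Algorithm

Let $C\subset\mathbf R^n$ be a set of $M$ candidates. Let $0<\eta\le\Lambda$ satisfy
$$|(x-x')^TF(y)|\le\Lambda\qquad\forall x,x',y\in\operatorname{conv}C. \tag{2}$$
We call $x^\circ\in C$ an *$\eta$-Minty point* if
$$(y-x^\circ)^TF(y)\ge-\eta\qquad\forall y\in\operatorname{conv}C. \tag{3}$$
If $F$ is monotone or pseudomonotone and $C\subset S$, any solution of (1) in $C$ satisfies (3) with $\eta=0$.

In this section and the next, $F(x)=Hx+c$ with $H$ arbitrary. Let $m_k$ be the median of the absolute values of $k$ independent standard Cauchy variables, with $k$ odd. Then $m_k\to1$ in probability, and $P(m_k>u)\le(8/(\pi u))^{k/2}$. Hence $\mathbf E|m_k-1|\to0$. Fix an absolute constant $k$ with $\mathbf E|m_k-1|\le1/80000$.

**Algorithm 1.** Start with weights $a(x)=1$ for $x\in C$. While $W=\sum_xa(x)>0$, repeat the following round.

*Step 1.* Put $\nu_x=a(x)/W$ and $z=\sum_x\nu_xx$. Record $z$, evaluate $F(z)$, and set
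$$f(x)=(x-z)^TF(z),\qquad \varphi=\sum_x\nu_x|f(x)|.$$

*Step 2.* With independent standard Cauchy variables $\xi_{iy}$, form $v_i=\sum_y\nu_y\xi_{iy}(y-z)$ for $i\le k$, and set
$$\hat\rho(x)=\operatorname*{median}_{i\le k}|(x-z)^THv_i|,\qquad\hat\gamma=\sum_x\nu_x\hat\rho(x).$$

*Step 3.* If $f(x)\ge-\eta$, delete $x$, that is, set $a(x)=0$. Otherwise halve $a(x)$ if
$$\hat\rho(x)>\tfrac35\hat\gamma+2\varphi+5|f(x)|. \tag{4}$$

For small $t>0$ we have $z+tv_i\in\operatorname{conv}C$ and $Hv_i=(F(z+tv_i)-F(z))/t$. So a round costs $k+1$ evaluations of $F$ in $\operatorname{conv}C$, each of them one product with $H$.

To explain the test (4), put
$$G(x,y)=(x-z)^TH(y-z),\qquad\rho(x)=\sum_y\nu_y|G(x,y)|,\qquad\gamma=\sum_x\nu_x\rho(x). \tag{5}$$
The function $f$, every row of $G$ and every column of $G$ have $\nu$-mean zero. By the stability of the Cauchy law, $\hat\rho(x)$ is distributed as $\rho(x)m_k$. The next lemma says that a Minty point with small $|f|$ has a lighter row than the average candidate, provided $\varphi$ and $\eta$ are small compared with $\gamma$.

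**Lemma 1** Every $\eta$-Minty point satisfies
$$\rho(x^\circ)\le\varphi+\tfrac12\gamma+2(\eta-f(x^\circ)). \tag{6}$$

**Proof** Let $D=\{y\in C\mid G(x^\circ,y)>0\}$ and $w=\sum_{y\in D}\nu_y(y-z)$. The point
$$z+w=\sum_y\nu_y\,(1+\mathbf 1_D(y)-\nu(D))\,y$$
lies in $\operatorname{conv}C$. Applying (3) to it gives
$$f(x^\circ)+(x^\circ-z)^THw-w^TF(z)-w^THw\le\eta .$$
Since the means vanish, $(x^\circ-z)^THw=\rho(x^\circ)/2$ and $w^TF(z)\le\varphi/2$. For the same reason, the sums of $\nu_x\nu_yG(x,y)$ over the four blocks determined by $D$ have equal absolute values. The sum over $D\times D$ is $w^THw$, so $w^THw\le\gamma/4$. This proves (6). ∎

The algorithm never computes the point $z+w$. It needs only an estimate of $\rho(x^\circ)$, and products with $H$ estimate all row norms at once. This is why $H^T$ is not needed.

## 2 Global Convergence

Progress is measured by
$$\Psi(a)=\sum_{x,x',y\in C}a(x)\,a(x')\,a(y)\,|(x-x')^TF(y)|. \tag{7}$$
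This quantity cannot increase when weights decrease. Fix an $\eta$-Minty point $x^\circ$, and call a round *accurate* if
$$\sum_x\nu_x|\hat\rho(x)-\rho(x)|\le\gamma/20\quad\text{and}\quad\hat\rho(x^\circ)\le1.05\,\rho(x^\circ).$$
By Markov's inequality, conditionally on the past, a round is inaccurate with probability at most $40\,\mathbf E|m_k-1|\le1/2000$.

**Theorem 1** In an accurate round, the new weights $a^+$ satisfy $\Psi(a^+)\le(1-\frac1{132})\Psi(a)$. Moreover, $x^\circ$ is either deleted or keeps its weight.

**Proof** Suppose $x^\circ$ is not deleted. Then $-f(x^\circ)>\eta$, and (6) gives $\rho(x^\circ)\le\varphi+\gamma/2+4|f(x^\circ)|$. Since $\hat\gamma\ge0.95\gamma$, the test (4) fails at $x^\circ$. This proves the second claim.

For the first claim, let
$$\sigma(x)=\sum_y\nu_y|(x-z)^TF(y)|=\sum_y\nu_y|f(x)+G(x,y)|.$$
Jensen's inequality and the triangle inequality give
$$\sigma\ge|f|,\qquad\sigma\ge\rho-|f|,\qquad\Psi(a)\le2W^3(\varphi+\gamma). \tag{8}$$
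Averaging over $x'$ inside the absolute value shows that, for every $x$,
$$\sum_{x',y}a(x')a(y)|(x-x')^TF(y)|\ge W^2\sigma(x). \tag{9}$$
Lowering only the first of the three weights in (7), we obtain
$$\Psi(a)-\Psi(a^+)\ge W^2\sum_x\bigl(a(x)-a^+(x)\bigr)\sigma(x). \tag{10}$$

Suppose first that $\varphi\ge\gamma/32$. Every $x$ with $f(x)\ge0$ is deleted, and $f$ has mean zero. So the right side of (10) is at least $W^3\varphi/2$. By (8), $\Psi(a)\le66W^3\varphi$, and the claim follows.

Suppose now that $\varphi<\gamma/32$, and let $B$ be the set where (4) holds. Every point of $B$ loses at least half of its weight. Summing the negation of (4) outside $B$ gives
$$\sum_{x\in B}\nu_x\hat\rho(x)\ge0.4\hat\gamma-7\varphi\ge0.38\gamma-7\varphi.$$
By accuracy and (8),
$$\sum_{x\in B}\nu_x\sigma(x)\ge0.33\gamma-8\varphi\ge0.08\gamma .$$
So the right side of (10) is at least $0.04W^3\gamma$, while $\Psi(a)\le\frac{33}{16}W^3\gamma$. The claim follows again. ∎

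Our main result is now within reach.

**Theorem 2** Let $F$ be affine, let (2) hold, and let $x^\circ\in C$ be an $\eta$-Minty point. For $0<\delta\le1/2$, run Algorithm 1 for at most
$$T=1+\lceil300\ln(M^3\Lambda/(\eta\delta))\rceil$$
rounds. With probability at least $1-\delta$, some recorded point $z$ satisfies
$$(z-x^\circ)^TF(z)\le\eta. \tag{11}$$
The number of products with $H$ is $O(\log(M\Lambda/(\eta\delta)))$.

**Proof** Inequality (11) says exactly that $x^\circ$ is deleted in the round that records $z$. Let $Y_t$ be the value of $\Psi(a)/a(x^\circ)^3$ after $t$ rounds, with $Y_t=0$ once $x^\circ$ has been deleted. Then $Y_0\le M^3\Lambda$.

By Theorem 1, an accurate round multiplies $Y_t$ by at most $1-1/132$. Any round multiplies it by at most $8$. Therefore
$$\mathbf EY_{t+1}\le\Bigl(1-\frac1{132}+\frac8{2000}\Bigr)\mathbf EY_t\le\Bigl(1-\frac1{300}\Bigr)\mathbf EY_t .$$

Suppose $x^\circ$ survives round $T$. In that round $\sigma(x^\circ)\ge|f(x^\circ)|>\eta$. By (9), $\Psi(a)\ge a(x^\circ)W^2\sigma(x^\circ)>a(x^\circ)^3\eta$, so $Y_{T-1}>\eta$. By Markov's inequality this has probability at most $\delta$. ∎

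To turn (11) into a distance bound, put $S_R=\{x\in S\mid\|x\|\le R\}$ and make the following assumption.

**Assumption A.** On $S_R$ the map $F$ is $L$-Lipschitz and $\|F\|\le LR$. Problem (1) has a solution $x^*\in S_R$, and for some $0<\mu\le L$,
$$(x-x^*)^TF(x)\ge\mu\|x-x^*\|^2\qquad\forall x\in S_R. \tag{12}$$
The numbers $R,L,\mu$ are known.

Condition (12) follows from strong monotonicity but does not require monotonicity. Write $N(X,r)$ for the least size of an $r$-net of $X$ contained in $X$.

**Theorem 3** Let $F$ be affine, let Assumption A hold, and let $X\subset S_R$ be a known set containing $x^*$. Let $0<\varepsilon,\delta\le1/2$ and $r=(\mu/L)^3\varepsilon^4/64$. With
$$O\bigl(\log N(X,rR)+\log(L/(\mu\varepsilon\delta))\bigr)$$
products with $H$, one can find $\hat z\in S$ such that $\|\hat z-x^*\|\le\varepsilon R$ with probability at least $1-\delta$.

**Proof** Rescale so that $R=L=1$. Let $C$ be a smallest $r$-net of $X$, and choose $x^\circ\in C$ within $r$ of $x^*$. Then (2) holds with $\Lambda=2$, and (12) implies (3) with $\eta=3r$.

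Let $Z$ be the set of points recorded by Algorithm 1. Output a point $\hat z\in Z$ that minimizes
$$\max_{z'\in Z}(\hat z-z')^TF(\hat z).$$
This needs no further evaluations.

Suppose $z\in Z$ satisfies (11). Then $(z-x^*)^TF(z)\le4r$, so $\|z-x^*\|\le\omega:=2\sqrt{r/\mu}$ by (12). For every $z'\in Z$, (1) gives
$$(z-z')^TF(z)\le(x^*-z')^TF(x^*)+3\omega\le3\omega .$$
Hence $(\hat z-z)^TF(\hat z)\le3\omega$, and so $(\hat z-x^*)^TF(\hat z)\le4\omega$. By (12), $\|\hat z-x^*\|^2\le4\omega/\mu=\varepsilon^2$. ∎

**Corollary 1** Let $F$ be affine, let Assumption A hold, and let $S=\{x\in K\mid Ax=b\}$ with $K$ and $b$ known. Suppose $x^*$ has at most $s$ nonzero entries, with $s\ge1$ known. Then the conclusion of Theorem 3 is reached with
$$O\bigl(s\log(nL/(\mu\varepsilon))+\log(1/\delta)\bigr)$$
products with $H$ and $s+1$ products with $A^T$.

**Proof** Compute $UA$ for a Gaussian matrix $U$ with $s+1$ rows. Almost surely, $U$ is injective on the span of $b$ and any $s$ columns of $A$. So for $s$-sparse $x$ the equations $Ax=b$ and $UAx=Ub$ are equivalent. The set $X$ of $s$-sparse points of $S_R$ is therefore known, and $N(X,rR)\le\binom ns(3/r)^s$. ∎

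In the same way, if $S$ is a known set of $d\times d$ matrices and the solution has rank at most $q$, Theorem 3 gives $O(qd\log(L/(\mu\varepsilon))+\log(1/\delta))$ products.

The test problem of [1] satisfies Assumption A with $R=1$, $L=O(n)$ and $\mu=1/2$. Indeed, there $(x-x^*)^TF(x)=1-x_n$ on the simplex. For every linear problem on the simplex with these parameters and a vertex solution, we may take the vertices as $C$. Then $O(\log(n/\varepsilon))$ rounds suffice, each with $O(n)$ arithmetic operations besides the products.

Linear programs usually violate (12), but regularization covers them.

**Corollary 2** Let $S=\mathbf R^n_+$ and let $H$ be positive semidefinite, not necessarily symmetric. Suppose (1) has a unique solution $x^*$, with $\|x^*\|\le R$, $\|H\|\le L$ and $\|c\|\le LR$. Suppose that for known $\theta\ge1$, $0<\beta\le1$ and $s\ge1$:

* $\|x-x^*\|\le\theta\|\min\{x,F(x)/L\}\|$ for all $x\in S_R$;
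* $F_i(x^*)\ge\beta LR$ for all but at most $s$ indices $i$.

Then the conclusion of Theorem 3 is reached with $O(s\log(n\theta/(\beta\varepsilon))+\log(1/\delta))$ products with $H$.

**Proof** Let $R=L=1$ and $\zeta=\min\{\varepsilon,\beta\}/(2\theta)$. Let $x_\zeta$ solve (1) for the strongly monotone map $F(x)+\zeta x$. Monotonicity of $F$ gives $x_\zeta^T(x_\zeta-x^*)\le0$, so $\|x_\zeta\|\le1$.

It follows that $\|\min\{x_\zeta,F(x_\zeta)\}\|\le\zeta$, and hence $\|x_\zeta-x^*\|\le\min\{\varepsilon,\beta\}/2$. Thus $F_i(x_\zeta)>0$ whenever $F_i(x^*)\ge\beta$, and by complementarity $x_\zeta$ is $s$-sparse. Apply Corollary 1 to $F(x)+\zeta x$ with constants $3$ and $\zeta$ and accuracy $\varepsilon/2$. ∎

A finite $\theta$ always exists here, by the polyhedral error bound of [17] and compactness. For a linear program with a unique primal-dual solution, strict complementarity allows us to take for $s$ the number of its nonzero entries.

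## 3 Nonlinear Problems

We now allow $F$ to be continuously differentiable. An *evaluation* returns $F(y)$ or $F'(y)v$. Write $\|u\|_Q^2=u^TQu$.

**Assumption B.** There are a known $\kappa\ge1$ and an unknown symmetric positive definite matrix $Q$ such that, for all $y\in\operatorname{conv}C$ and all $u,v$,
$$u^TF'(y)u\ge\|u\|_Q^2,\qquad|u^TF'(y)v|\le\kappa\|u\|_Q\|v\|_Q .$$

For example, let $F(x)=V^Tg(Vx)+c$, where $g'$ has norm at most $\kappa$ and symmetric part at least $I$. Assumption B then holds for every injective $V$, however ill-conditioned. It does restrict the skew part of $F'$, so this section does not contain Section 2.

The method keeps a set $D\subset C$ of surviving candidates. Let $E$ denote the average over $D$, and put $m=Ex$ and $J=F'(m)$. Define
$$\pi(v)^2=E_y\,(v^TJ(y-m))^2,\qquad\Gamma^2=E_x\,\pi(x-m)^2=\tfrac12E_{x,x'}\,\pi(x-x')^2 .$$
Write $J=Q^{1/2}BQ^{1/2}$ and $\Sigma=E\,Q^{1/2}(x-m)(x-m)^TQ^{1/2}$. Then $\|B\|\le\kappa$, and the symmetric part of $B$ is at least $I$. So every symmetric positive semidefinite $P$ satisfies
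$$\|P\|_F^2\le\|P^{1/2}BP^{1/2}\|_F^2=\operatorname{tr}(PBPB^T)\le\kappa^2\|P\|_F^2. \tag{13}$$
Since $\pi(v)^2=v^TQ^{1/2}B\Sigma B^TQ^{1/2}v$, we get
$$\|\Sigma\|_F\le\Gamma\le\kappa\|\Sigma\|_F,\qquad\pi(v)^2\le\kappa^2\,\Gamma\,\|v\|_Q^2. \tag{14}$$

**Lemma 2** Let (2) and Assumption B hold, and let $0<\tau$ and $\ell\ge\kappa\Gamma+\tau$ be given. With $O((\ell/\tau)\log(2+\ell\Lambda/\tau^2))$ evaluations one can find $z\in\operatorname{conv}D$ such that $d(x)=(z-x)^TF(z)$ satisfies $E\max\{d(x),0\}\le2\tau$.

**Proof** Give functions on $D$ the inner product $\langle u,v\rangle=E\,uv$. On the set $\mathcal U=\{u\mid u\ge-1,\ Eu=0\}$ define
$$z_u=E(1+u(x))x,\qquad f_u(x)=(x-m)^TF(z_u).$$
The map $u\mapsto f_u$ is monotone. It is $\kappa\|\Sigma\|$-Lipschitz, by Assumption B and the bound $\|z_u-z_{u'}\|_Q^2\le\|\Sigma\|\,\|u-u'\|^2$. Hence $u\mapsto f_u+\tau u$ is $\tau$-strongly monotone and $\ell$-Lipschitz.

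Let $u^*$ solve the variational inequality of this map on $\mathcal U$. Testing with $u=0$ and using $|f_u|\le\Lambda$ gives $\|u^*\|\le\Lambda/\tau$.

Put $d_u(x)=(z_u-x)^TF(z_u)=\langle u,f_u\rangle-f_u(x)$. Testing with the $u$ for which $1+u$ is concentrated at $x$ gives
$$d_{u^*}(x)\le\tau u^*(x)-\tau\|u^*\|^2\le\tau u^*(x).$$
Since $u^*\ge-1$ has mean zero, its positive part has mean at most $1$. Thus $E\max\{d_{u^*},0\}\le\tau$. Moreover,
$$\|d_u-d_{u^*}\|\le(\Lambda+\ell\Lambda/\tau+\ell)\|u-u^*\|. \tag{15}$$

The extragradient method with stepsize $1/(2\ell)$ reduces $\|u-u^*\|^2$ by a factor $1-\tau/(4\ell)$ per step (see [4, 5]). Start it at $u=0$. The stated number of steps makes the right side of (15) at most $\tau$. ∎

A *sketch* consists of $k$ evaluations $Jg_i$, where $g_i=|D|^{-1/2}\sum_{y\in D}\xi_{iy}(y-m)$ and the $\xi_{iy}$ are independent standard Gaussians. It yields
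$$\hat\pi(v)^2=\frac1k\sum_i(v^TJg_i)^2,$$
which is distributed as $\pi(v)^2\chi_k^2/k$.

**Algorithm 2.** Let $T=2+\lceil\log_2(M^3\Lambda/\eta)\rceil$, and let $k$ be a sufficiently large constant multiple of $\kappa^4\log(T/\delta)$. Start with $D=C$. While $D\neq\emptyset$, repeat the following round, at most $T$ times.

*Step 1.* Draw a sketch. Put $\hat\Gamma^2=E\,\hat\pi(x-m)^2$ and $\tau=\max\{\hat\Gamma/(512\kappa^4),\eta/4\}$.

*Step 2.* Run the method of Lemma 2 with $\ell=2\kappa\hat\Gamma+\tau$, and record its output $z$.

*Step 3.* Draw a new sketch. Keep only those $x\in D$ with $d(x)>\eta$ and $\hat\pi(x-z)^2\le8\kappa^2\hat\Gamma\,d(x)$.

**Theorem 4** Let (2) and Assumption B hold. Suppose $x^\circ\in C$ satisfies $(y-x^\circ)^TF(x^\circ)\ge-\eta$ for all $y\in C$. With probability at least $1-\delta$, Algorithm 2 records a point $z$ satisfying (11). It uses $O(\kappa^5T\log(\kappa\Lambda T/(\eta\delta)))$ evaluations.

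Consequently, suppose that $S$ is known, that Assumption A holds, and that Assumption B holds on $S_R$. If $x^*$ is $s$-sparse, the conclusion of Theorem 3 is reached with
$$O\bigl(\kappa^5s\log^2(\kappa nL/(\mu\varepsilon\delta))\bigr)$$
evaluations.

**Proof** The count follows from $\ell/\tau\le1025\kappa^5$ and $\tau\ge\eta/4$.

For $q\ge1$, the $L_q$ norm of $\chi_k^2/k-1$ is $O(\sqrt{q/k}+q/k)$. Apply Minkowski's and Markov's inequalities with $q=\ln(3T/\delta)$. With probability at least $1-\delta$, every round then satisfies $\Gamma/2\le\hat\Gamma\le2\Gamma$, and its second sketch satisfies
$$\hat\pi(x^\circ-z)^2\le2\pi(x^\circ-z)^2,\qquad E_{x,x'}\bigl|\hat\pi(x-x')^2-\pi(x-x')^2\bigr|\le\frac{\Gamma^2}{4\kappa^2}. \tag{16}$$
Assume these events. Lemma 2 then applies in every round.

Suppose $d(x^\circ)>\eta$. By Assumption B, $\|z-x^\circ\|_Q^2\le d(x^\circ)+\eta\le2d(x^\circ)$. By (14) and (16), $x^\circ$ is kept. So $x^\circ$ can be removed only when (11) holds, and it remains to show that $D$ becomes empty.

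In a round with $\tau=\eta/4$, Lemma 2 and Markov's inequality show that at least half of $D$ is removed.

Consider a round with $\tau>\eta/4$, and let $D'$ be its set of survivors. Put $N=|D|$ and
$$P=\tfrac12\sum_{x,x'\in D}Q^{1/2}(x-x')(x-x')^TQ^{1/2}=N^2\Sigma .$$
Define $P'$ from $D'$ in the same way, so that $0\preceq P'\preceq P$. By (13),
$$\|P'\|_F^2\le\operatorname{tr}(P'BPB^T)=\frac{N^2}2\sum_{x,x'\in D'}\pi(x-x')^2 .$$
Since $\hat\pi^2$ is a positive semidefinite quadratic form, Step 3 and Lemma 2 give
$$\tfrac12\sum_{x,x'\in D'}\hat\pi(x-x')^2\le N\sum_{x\in D'}\hat\pi(x-z)^2\le16\kappa^2\hat\Gamma\tau N^2\le\frac{N^2\Gamma^2}{8\kappa^2}.$$
Together with (16) and (14), this yields
$$\|P'\|_F^2\le\frac{N^4\Gamma^2}{4\kappa^2}\le\frac14\|P\|_F^2 .$$

At the start of such a round, $\|P\|_F\ge\hat\Gamma/(2\kappa)>\eta$. Initially $\|P\|_F\le M^2\Lambda$, because $\|x-x'\|_Q^2\le(x-x')^T(F(x)-F(x'))\le2\Lambda$. No round increases $\|P\|_F$. So there are at most $1+\log_2(M^2\Lambda/\eta)$ rounds with $\tau>\eta/4$. At most $\log_2M$ other rounds leave $D$ nonempty. Hence $D$ is empty after $T$ rounds.

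For the last assertion, repeat the proof of Theorem 3 with $X$ the set of $s$-sparse points of $S_R$. The net point $x^\circ$ satisfies $(y-x^\circ)^TF(x^\circ)\ge-3r$ on $C$, and the selection of $\hat z$ did not use linearity. ∎

## 4 Lower Bounds

Both bounds below hold for randomized algorithms with arbitrary query points.

**Theorem 5** Let $s$ be sufficiently large, $n\ge s$ and $S=\mathbf R^n_+$. Consider linear problems with symmetric $H$ and an $s$-sparse solution that satisfy Assumption A with $R=2\sqrt s$, $L=20s$ and $\mu=s^{-3}$. Any algorithm that finds $x^*$ to within $1/s$ with probability $2/3$ on all these problems needs at least $s/6$ products.

**Proof** Let $V=G^TG$, where $G$ is a standard Gaussian $p\times s$ matrix and $p\in\{s-1,s\}$. We first show that $T\le(s-1)/5$ products with $V$ distinguish the two values of $p$ with advantage at most $1/4$.

We may take the queries orthonormal. In a basis starting with the first query,
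$$V=\begin{pmatrix}t&\sqrt t\,g^T\\ \sqrt t\,g&gg^T+V'\end{pmatrix}.$$
Here $t\sim\chi_p^2$, $g$ is standard Gaussian, and $V'$ is a Wishart matrix with $p-1$ degrees of freedom. The three are independent, and later queries amount to queries to $V'$. By induction, the transcript is a fixed function of independent variables $\chi^2_p,\dots,\chi^2_{p-T+1}$ and of further independent variables whose law does not depend on $p$.

The likelihood ratio of $\chi^2_{j+1}$ to $\chi^2_j$ has second moment $j/(\mathbf E\chi_j)^2$. This is at most $j/(j-1)$, since $\operatorname{Var}\chi_j\le1$. Multiplying over $j=s-T,\dots,s-1$ bounds the total variation distance by $\frac12\sqrt{T/(s-T-1)}\le\frac14$.

Now let $e$ be the all-ones vector in $\mathbf R^s$, and put
$$H=\operatorname{diag}(V+\mu I,\,I),\qquad u=\mu(V+\mu I)^{-1}e_1,\qquad x^*=(e+u,\,0),\qquad c=-Hx^*.$$
Since $\|u\|\le1$, we have $x^*\ge0$. The vector $c$ costs one product with $V$. With probability $1-o(1)$ we have $\|H\|\le10s$, and then the problem belongs to the stated class.

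If $p=s-1$, the unit null vector $v$ of $V$ is uniformly distributed, so $\|u\|\ge|v_1|\ge4/s$ with probability $1-o(1)$. If $p=s$, then $\lambda_{\min}(V)\ge s^{-2}$ with probability $1-o(1)$ [18], and so $\|u\|\le1/s$. A solver therefore distinguishes the two cases with advantage $1/3-o(1)$. It must use more than $(s-1)/5-1$ products. ∎

For $n=s$, the net in Theorem 3 has $\log M=O(s\log s)$ on these problems. So the term $\log M$ in Theorem 2 is optimal up to a factor $O(\log\log M)$.

**Theorem 6** Let $n\ge6$ and let $S$ be the simplex. There is a distribution of smooth gradient maps $F$ such that
$$\tfrac1{12n}I\preceq F'\preceq\bigl(\tfrac1{12n}+48n^3\bigr)I$$
and $F$ vanishes at a vertex $x^*$, with the following property. Any algorithm that makes at most $n/4$ queries finds $x^*$ to within $1/2$ with probability at most $1/2$. This holds even if each query returns $F$ and all its derivatives.

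**Proof** Put $\alpha=1/(12n)$ and $h=1/(48n^3)$. Draw $t_1,\dots,t_n$ uniformly from $[-1/(4n),0]$ and an index $i$ uniformly, all independently. For an index set $I$, let
$$g_I(x)=\max\Bigl\{\tfrac1n\Bigl|\sum_jx_j-1\Bigr|,\ \max_{j\in I}(|x_j|+t_j)\Bigr\},\qquad g(x)=\max\{g_{[n]\setminus\{i\}}(x),\ \alpha(2-x_i)\}.$$
These functions are convex and 1-Lipschitz. Also
$$g_{[n]}(x)\ge\tfrac23\bigl(\|x\|_\infty-\tfrac1{4n}\bigr)+\tfrac13\bigl(\tfrac1n-\|x\|_\infty\bigr)\ge\alpha(2-x_i).$$
Hence $g_I\le g\le g_{[n]}$ whenever $i\notin I$.

Let $\mathcal Sg$ be the Moreau envelope of $g$ with parameter $h$, convolved with a smooth probability density supported in the ball of radius $h$. Its Hessian lies between $0$ and $I/h$. Its derivatives at $x$ depend only on $g$ in the ball of radius $2h$ about $x$. Put $F(x)=\nabla\mathcal Sg(x)+\alpha x$. Within distance $2h$ of $e_i$ we have $g=\alpha(2-x_i)$, so $F(e_i)=0$.

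Fix the algorithm's random choices, and run it against an auxiliary oracle that does not depend on $i$. This oracle starts with $I=\emptyset$. At a query $x$, it adds to $I$ the first index $j\notin I$ that maximizes $|x_j|+t_j$; call the maximum $b$. It then answers according to $\nabla\mathcal Sg_I(x)+\alpha x$.

Say that $j$ is a *near miss* at this query if $j$ is still outside $I$ and $|x_j|+t_j>b-4h$. While $j\notin I$, the run agrees with the run that ignores index $j$ altogether. In that run $x$ and $b$ are independent of $t_j$. A near miss confines $t_j$ to an interval of length $4h$ determined by $x$ and $b$, so it has probability at most $16nh$. The probability of any near miss is therefore at most $n\cdot\frac n4\cdot16nh=\frac1{12}$.

The final set $I$ contains $i$ with probability at most $1/4$. If neither event occurs, then $g_I=g=g_{[n]}$ within distance $2h$ of each query, and the auxiliary answers are the true ones.

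Finally, the auxiliary output is independent of $i$ and lies within $1/2$ of at most one vertex. The success probability is at most $\frac1{12}+\frac14+\frac1n\le\frac12$. ∎

These problems have $s=1$, $L/\mu=O(n^4)$ and $\kappa=O(n^4)$. Linear problems with the same parameters need only $O(\log n)$ products, by Theorem 3. The factor $\kappa^5$ in Theorem 4 therefore cannot be replaced by a power smaller than $\kappa^{1/4}$.

## 5 Conclusion

For linear variational inequalities with quadratic growth, the number of products with $H$ is controlled by the metric entropy of the possible solutions. The dimension and the condition number enter the sparse bound only through a logarithm, and neither symmetry, monotonicity nor the transpose is needed. The nonlinear extension raised in [1] has a two-sided answer in this model. It is possible when the Jacobians are well conditioned in some common metric, and impossible for general smooth strongly monotone maps.

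Our methods enumerate the candidates, so they run in polynomial time only when there are polynomially many. It remains open whether Corollary 1 can be matched in polynomial time for growing $s$. The correct exponent of $\kappa$, which lies between $1/4$ and $5$, is also open.
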